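\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}

\title{The Price of Reducing Multiclass to Binary Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the private sample complexity of every class with labels $\{0,\dots,k\}$ is determined by its one-versus-one binary problem up to a factor $O(\sqrt{\log k\,\log(1/\delta)})$. More generally, the worst-case cost of reducing to problems with $\ell$ candidate labels is $\Theta(\min\{T,\sqrt{T\log(1/\delta)}\})$, where $T=\log k/\log\ell$. No other way of collapsing labels to bits is substantially more faithful: for a wide range of $\delta$, every one distorts private sample complexity by a factor $\Omega(\sqrt{\log k})$. With infinitely many labels, none characterizes private learnability. This sets approximate privacy apart from both online learning and pure privacy, which admit lossless reductions.
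\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A classifier trained on personal records can reveal those records. Differential privacy~\cite{DMNS} prevents this, and private PAC learning~\cite{KLNRS} asks how many examples the protection costs. For binary labels the answer is now quite precise. A class is privately learnable exactly when its Littlestone dimension is finite~\cite{ALMM,BLM}, a number of examples nearly linear in that dimension suffices~\cite{MY}, and the sample complexity of each class has a combinatorial characterization~\cite{DS}.

Bun, Gaboardi and Sivakumar~\cite{BGS} asked whether the theory for labels in $[k]=\{0,\dots,k\}$ can be obtained generically from the binary theory. Their reduction learns each bit of the label separately. If each bit needs $m$ examples, the reduction uses $m\cdot\tilde O(\log^2k)$. Their converse is qualitative: it passes through the Littlestone dimension and loses a tower of exponentials. This leaves the following question. \emph{Is there a binary problem whose private sample complexity tracks that of the multiclass problem, class by class, and how closely can it do so?}

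The binary problem we use is one-versus-one classification. An instance consists of a point and two labels, one of which is promised to be correct, and the task is to say which. This is never harder than the original problem. Our first result determines how much easier it can be.

\begin{theorem}[Informal]\label{thm:i1}
If the one-versus-one problem of a $[k]$-valued class $H$ is privately learnable from $m$ examples, then $H$ is privately learnable from $O(m\sqrt{\log k\,\log(1/\delta)})$ examples. For $1/k\le\delta\le1/\log k$, the factor is optimal up to a constant.
\end{theorem}

The reduction is black-box and has no additive term involving a dimension of $H$. Thus every lower bound for private multiclass learning is, up to this factor, a lower bound for a binary problem. The theorem is one end of an exact trade-off. In the \emph{$\ell$-menu problem}, each point comes with $\ell$ labels, one of which is correct.

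\begin{theorem}[Informal]\label{thm:i2}
Let $T=\log k/\log\ell$. The worst-case ratio between the private sample complexities of a class and of its $\ell$-menu problem is $\Theta(\min\{T,\sqrt{T\log(1/\delta)}\})$.
\end{theorem}

\subsection{Lossless vs.\ Lossy Reductions}

Could a better encoding of the labels avoid the loss? Following Ben-David et al.~\cite{BCHL} and Bun et al.~\cite{BGS}, we describe an encoding by a family $\Psi$ of \emph{collapsing maps} $\phi:[k]\to\{0,1,*\}$. The binary problem $H^\Psi$ is to predict $\phi(f(x))$ from $(x,\phi)$. This covers the bitwise reduction, one-versus-one, one-versus-all and all output codes~\cite{DB,ASS}.

In the two models adjacent to approximate privacy, a lossless encoding exists. For online learning, the one-versus-one family preserves the Littlestone dimension exactly~\cite[Lemma 4.5]{BGS}. For pure privacy, we show in Section~\ref{sec:pure} that the family of all maps preserves sample complexity up to a constant. Approximate privacy behaves differently.

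\begin{theorem}[Informal]\label{thm:i3}
Let $e^{-\sqrt{\log k}}\le\delta\ll1/\log^2k$. For every family $\Psi$, the ratio between the private sample complexities of $H$ and $H^\Psi$ varies by a factor $\Omega(\sqrt{\log k})$ as $H$ varies. If there are infinitely many labels, then for every $\Psi$ there is a class $H$ such that exactly one of $H$ and $H^\Psi$ is privately learnable.
\end{theorem}

So one-versus-one is optimal among all families up to a factor $\sqrt{\log(1/\delta)}$. We do not know whether that last factor can be removed. Our upper bounds hold for partial classes~\cite{AHHM} as well as total ones. The lower bound in Theorem~\ref{thm:i1} and the statement about infinitely many labels use total classes. The lower bounds in Theorem~\ref{thm:i2} and in the first part of Theorem~\ref{thm:i3} use partial classes. For total classes, we prove the latter with $\Omega(\sqrt{\log k/\log(1/\delta)})$.

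Earlier work on private multiclass learning compares it with online learning. The two are qualitatively equivalent for finitely many labels~\cite{JKT,BGS}. For infinitely many labels, private learnability implies online learnability~\cite{FHMST}, and Moran, Shlimovich and Yan~\cite{MSY} recently refuted the converse. All of these impossibility proofs work with binary choices. In particular, the class in~\cite{MSY} is hard because it contains a hard partial binary class. Our obstruction is of a different kind: the class in Theorem~\ref{thm:infinite} for the one-versus-one family is not privately learnable, although its binary problem is learnable even with pure privacy. This is a private counterpart of the theorem of Brukhim et al.~\cite{BCDMY} that the Natarajan dimension does not characterize PAC learnability.

\subsection{Techniques}

The reduction to pairs boosts over pairs of an example and a wrong label, as in AdaBoost.M2~\cite{FS}. We divide the sample into blocks and keep separate weights in each block, so that one record affects only its own block. After $O(\log k)$ rounds, a constant fraction of the blocks have all their wrong labels outvoted. Subsampling and advanced composition turn the number of rounds into its square root, and privacy itself supplies generalization. These tools come from private boosting~\cite{DRV,BCS}. Karni and Tsfadia~\cite{KT} also use them to obtain a square-root overhead, for hypotheses with $r$ components. Their bound requires each component to be learned to error about $\alpha/r$ and has an additional VC dimension term. For menus, we instead maintain a public distribution on labels and typically multiply the weight of the correct label by $\ell^{\Omega(1)}$ in each round. The idea of shrinking a list of candidates comes from~\cite{BCDMY,BDMM}.

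For the lower bound, an instance hides each symbol of an encoding of its label behind a separate key. One key is enough to choose from a menu, while recovering the whole label appears to need $T$ keys. We make each key as hard to find as the solution to a private selection problem. Here we use the Beta prior of Steinke and Ullman~\cite{SU17}, as well as their device of duplicating records to gain a factor $\sqrt{\log(1/\delta)}$~\cite{SU16}.

The main difficulty is that an improper learner need not output any key, whereas fingerprinting attacks~\cite{BUV,SU17} start from an explicit estimate. All we know is that the hypothesis is correct on a training example and on very few random ones. We turn this fact into a sequence of bets on the bits of that example, each depending only on earlier bits. An identity for leave-one-out posterior means then shows that the bets trace the training set.

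\section{Background}

We write $\log$ for the base-two logarithm. Asymptotic notation hides only absolute constants, which we have not optimized. Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/200$, and $\ln(1/0)=\infty$. For $T\ge1$, let
\[\Gamma_\delta(T)=\min\left\{T,\ \sqrt{T\ln(1/\delta)}\right\}.\]

\paragraph{Differential privacy.}
\begin{definition}[\cite{DMNS}]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if $\Pr[\mathcal M(S)\in O]\le e^\epsilon\Pr[\mathcal M(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one entry.
\end{definition}

\begin{lemma}[Standard properties]\label{lem:dp}\
\begin{enumerate}
\item If $\mathcal M$ is $(1,\delta)$-DP and $S,S'$ differ in at most $g$ entries, then $\Pr[\mathcal M(S)\in O]\le e^g(\Pr[\mathcal M(S')\in O]+\delta)$.
\item \cite{BNSV} Running a $(1,\delta_0)$-DP algorithm on $m$ entries drawn with replacement from $s\ge2m$ entries is $(6m/s,\ e^{6m/s}(4m/s)\delta_0)$-DP.
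\item \cite{DRV} The adaptive composition of $R$ algorithms, each $(\epsilon_0,\delta_0)$-DP, is $(R\epsilon_0,R\delta_0)$-DP. For every $\delta'>0$, it is also $(\epsilon_0\sqrt{2R\ln(1/\delta')}+R\epsilon_0(e^{\epsilon_0}-1),\ R\delta_0+\delta')$-DP.
\item Let $Z,Z_1,\dots,Z_s$ be i.i.d., and let $h$ be the output of an $(\epsilon,\delta)$-DP algorithm on $(Z_1,\dots,Z_s)$. For any event $O$, each of $\Pr[(h,Z_j)\in O]$ and $\Pr[(h,Z)\in O]$ is at most $e^\epsilon$ times the other, plus $\delta$.
\end{enumerate}
\end{lemma}

Item 1 follows by induction on $g$, and item 4 by exchanging $Z$ and $Z_j$. We use items 2 and 3 only through the next lemma.

\begin{lemma}\label{lem:rounds}
Suppose an algorithm has $R$ rounds. In each round, it draws $m$ entries with replacement from a dataset of size $s$ and applies a $(1,\delta/\sqrt R)$-DP algorithm that may depend on earlier outputs. If $s\ge60m\Gamma_\delta(R)/\epsilon$, then the algorithm is $(\epsilon,\delta)$-DP.
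\end{lemma}
\begin{proof}
Let $\epsilon_0=6m/s\le\epsilon/(10\Gamma_\delta(R))$. Each round is $(\epsilon_0,2\epsilon_0\delta/\sqrt R)$-DP. Since $\Gamma_\delta(R)\ge\sqrt R$, the additive terms sum to at most $\delta/5$. If $\Gamma_\delta(R)=R$, use the first composition bound. Otherwise, the second bound with $\delta'=\delta/2$ gives a multiplicative parameter of at most $\epsilon/5+\epsilon/50$.
\end{proof}

\subsection{Differentially Private PAC Learning}

A \emph{class} with label set $[k]$ is a nonempty set $H$ of functions $\X\to[k]\cup\{*\}$, where $*$ means undefined. It is \emph{total} if $*$ never occurs. A distribution $P$ on $\X\times[k]$ is \emph{realizable} if some $f\in H$ satisfies $y=f(x)$ almost surely. For $h:\X\to[k]$, let $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$.

\begin{definition}[\cite{KLNRS}]
A learner is $(\alpha,\beta)$-accurate with $n$ examples if, for every realizable $P$, its output $h$ on $n$ independent draws from $P$ satisfies $\err_P(h)\le\alpha$ with probability at least $1-\beta$. We write $m_\delta(H)$ for the least $n\ge1$ for which $H$ has a $(1,\delta)$-DP, $(1/8,1/8)$-accurate learner.
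\end{definition}

Learners may be improper, and we place no limit on their running time. Privacy is required on all datasets, realizable or not. We make the usual measurability assumptions. Note that $m_\delta(H)\le m_0(H)$, and that a $(1/8,1/8)$-accurate learner has expected error at most $1/4$.

Constant factors in $\delta$ do not matter. Indeed, running a $(1,\delta)$-DP learner on a random one of $j$ disjoint samples is $(1,\delta/j)$-DP and has the same accuracy. We use this without further comment.

\subsection{Collapsing Maps and Menus}

\begin{definition}[Collapsed class, after \cite{BCHL,BGS}]
Let $\Psi$ be a family of maps $\phi:[k]\to\{0,1,*\}$, and put $\phi(*)=*$. The binary class $H^\Psi$ on $\X\times\Psi$ consists of the functions $(x,\phi)\mapsto\phi(f(x))$ for $f\in H$. The family is \emph{distinguishing} if, for all labels $y\ne y'$, some $\phi\in\Psi$ has $\{\phi(y),\phi(y')\}=\{0,1\}$. Its \emph{width} is the least $\ell\ge2$ such that $|\phi^{-1}(\{0,1\})|\le\ell$ for every $\phi\in\Psi$ that takes both values $0$ and $1$.
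\end{definition}

As in~\cite{BGS}, the one-versus-one family $\Psi^N$ consists of the maps that send one label to $0$, one to $1$ and the rest to $*$, and $\Psi^B$ consists of all maps. We write $\Psi_\ell$ for the family of all maps with $|\phi^{-1}(\{0,1\})|\le\ell$.

\begin{definition}[Menu class]
An \emph{$\ell$-menu} is a nonempty set $Y$ of at most $\ell$ labels. For each $f\in H$, the class $H^{(\ell)}$ contains the function that maps $(x,Y)$ to $f(x)$ if $f(x)\in Y$, and to $*$ otherwise.
\end{definition}

We may assume that hypotheses for $H^{(\ell)}$ always answer from the menu. If labels are named by their positions in the menu, then $H^{(\ell)}$ has $\ell$ labels. In particular, learning $H^{(2)}$ is the same problem as learning $H^{\Psi^N}$.

\section{Main Results}

\subsection{Reduction from Multiclass to Binary Learning}

Case (b) of the next theorem is the reduction. Case (a) is ordinary boosting, which has the same proof and which we need later.

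\begin{theorem}\label{thm:pairs}
Let $H$ have label set $[k]$. Suppose that either
\begin{itemize}
\item[(a)] $G=H$ and $q=1$, or
\item[(b)] $G=H^\Psi$ for a distinguishing family $\Psi$, and $q=\min\{k,|\Psi|\}$.
\end{itemize}
Let $\alpha,\beta\in(0,1/2]$ and $\Lambda=\ln(2q/\alpha)$. If $G$ has a $(1,\delta/\sqrt\Lambda)$-DP learner $\mathcal B$ with $m$ examples and expected error at most $1/4$, then $H$ has an $(\epsilon,\delta)$-DP, $(\alpha,\beta)$-accurate learner with
\[O\left(\frac{m\,\Gamma_\delta(\Lambda)\log(1/\beta)}{\alpha\epsilon}\right)\]
examples.
\end{theorem}

\begin{proof}
We assign to each example $(x,y)$ at most $q$ labeled examples for $G$, called its \emph{tests}. In case (a), the only test is $(x,y)$. In case (b), fix a separating map $\phi_{\{y,y'\}}\in\Psi$ for each unordered pair of labels. The tests are $((x,\phi),\phi(y))$ for $\phi\in\{\phi_{\{y,y'\}}:y'\ne y\}$.

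Given hypotheses $g_1,\dots,g_R$ for $G$, say that $y$ \emph{wins} at $x$ if each test of $(x,y)$ is classified correctly by more than $R/2$ of them. Any two labels have contradictory tests, so at most one label wins.

Let $u=\lceil3/\alpha\rceil$ and $R=\lceil32\ln(uq)\rceil=\Theta(\Lambda)$. After increasing $m$ by a constant factor, $\mathcal B$ is $(1,\delta/\sqrt R)$-DP. Take $s=\lceil60m\Gamma_\delta(R)/\epsilon\rceil$ blocks of $u$ examples each, and let $C_j$ be the set of tests of the examples in block $j$. For $t=1,\dots,R$, do the following.
\begin{enumerate}
\item Let $\pi_{j,t}$ be the distribution on $C_j$ that gives each test weight proportional to $\exp(\frac12\#\{t'<t:g_{t'}\text{ misclassifies it}\})$.
\item Independently $m$ times, choose a uniform block $j$ and draw a test from $\pi_{j,t}$. Run $\mathcal B$ on these tests to obtain $g_t$.
\end{enumerate}
Output the hypothesis $h$ that predicts the winning label, or $0$ if there is none.

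\emph{Privacy.} Regard each block as one entry. Once $g_1,\dots,g_{t-1}$ are fixed, each selected block is turned into one example for $\mathcal B$ without reference to any other block. The map from the $m$ selected blocks to $g_t$ is therefore $(1,\delta/\sqrt R)$-DP. By Lemma~\ref{lem:rounds}, the algorithm is $(\epsilon,\delta)$-DP, even with respect to replacing a whole block.

\emph{Accuracy.} Let $e_t(z)$ indicate that $g_t$ misclassifies the test $z$. The regret bound for exponential weights~\cite[Theorem 2.2]{CL}, with learning rate $1/2$, gives
\[\max_{z\in C_j}\sum_te_t(z)\le\sum_t\E_{z\sim\pi_{j,t}}[e_t(z)]+2\ln|C_j|+\frac R{16}\le\sum_t\E_{z\sim\pi_{j,t}}[e_t(z)]+\frac R8.\]
On realizable data, the mixture $\frac1s\sum_j\pi_{j,t}$ is realizable by $G$, so $g_t$ has expected error at most $1/4$ on it. For a uniform block $j$, the left side thus has expectation at most $3R/8$. By Markov's inequality, it is less than $R/2$ with probability at least $1/4$. In that case, $h$ is correct on the whole block.

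By Lemma~\ref{lem:dp}(4), $h$ is correct on a whole fresh block with probability
\[\E[(1-\err_P(h))^u]\ge(1/4-\delta)/e>0.09.\]
Since $(1-\alpha)^u\le e^{-3}<0.05$, we get $\Pr[\err_P(h)\le\alpha]\ge0.04$.

Finally, run $K=\lceil25\ln(3/\beta)\rceil$ copies on disjoint samples. Except with probability $\beta/3$, some copy has error at most $\alpha$. Select among the outputs with the exponential mechanism~\cite{MT} on $O(\log(K/\beta)/(\alpha\epsilon))$ fresh examples. Except with probability $\beta/3$, it picks an output whose empirical error is within $\alpha$ of the best. By Chernoff bounds, except with probability $\beta/3$, outputs with error at most $\alpha$ have empirical error at most $2\alpha$, and outputs with error above $8\alpha$ have empirical error above $4\alpha$. So the selected output has error at most $8\alpha$. Each example is used in only one private step, so the whole procedure is $(\epsilon,\delta)$-DP. Replacing $\alpha$ by $\alpha/8$ completes the proof.
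\end{proof}

\subsection{Reduction to Larger Menus}

\begin{theorem}\label{thm:menus}
Let $H$ have label set $[k]$, let $2\le\ell\le k+1$, and let $T=\log(k+1)/\log\ell$. Then
\[m_\delta(H^{(\ell)})\ \le\ m_\delta(H)\ \le\ O(\Gamma_\delta(T))\cdot m_{\delta/\sqrt T}(H^{(\ell)}).\]
\end{theorem}

\begin{proof}
For the first inequality, ignore the menus. For the second, let $\tau=1/2000$ and $u=\lfloor\sqrt\ell\rfloor$. If $\ell$ is bounded by an absolute constant, the claim follows from Theorem~\ref{thm:pairs}(b) with $\Psi=\Psi^N$. So we may assume that $u/\ell\le\tau$ and $\ln2\le\tau\ln u$. Let $R=\lceil\ln(k+1)/(\tau\ln u)\rceil=\Theta(T)$. By Theorem~\ref{thm:pairs}(a), $H^{(\ell)}$ has a $(1,\delta/\sqrt{R+1})$-DP learner $\mathcal B$ with expected error at most $\tau$ that uses $m=O(m_{\delta/\sqrt T}(H^{(\ell)}))$ examples.

Take a sample $S$ of size $\lceil60m\Gamma_\delta(R+1)\rceil$. Let $\pi_0(\cdot|x)$ be uniform on $[k]$ for every $x\in\X$. For $t=0,\dots,R-1$, do the following.
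\begin{enumerate}
\item Draw $m$ examples from $S$ with replacement. Give each drawn example $(x,y)$ the menu $\{y,y_2,\dots,y_u\}$, where the $y_i$ are fresh draws from $\pi_t(\cdot|x)$. Run $\mathcal B$ to obtain $g_t$.
\item Let $\sigma_t(\cdot|x)$ be the distribution of $g_t(x,\{y_1,\dots,y_u\})$ when all $u$ labels are drawn independently from $\pi_t(\cdot|x)$. Set $\pi_{t+1}=(\pi_t+\sigma_t)/2$.
\end{enumerate}
Then choose $t\in\{0,\dots,R-1\}$ uniformly, and let $Y(x)=\{y:\pi_t(y|x)\ge1/\ell\}$. This set has at most $\ell$ labels. Run one more round in which $(x,y)$ receives the menu $Y(x)$ if $y\in Y(x)$, and the menu $\{y\}$ otherwise. If $g$ is the result, output $h(x)=g(x,Y(x))$, or $0$ when $Y(x)$ is empty. Each $\pi_t$ is determined by earlier outputs, so the algorithm is $(1,\delta)$-DP by Lemma~\ref{lem:rounds}.

Fix a realizable $S$. Let $A_t(x,y)$ be the probability, over $y_2,\dots,y_u$, that none of them equals $y$ and that $g_t(x,\{y,y_2,\dots,y_u\})=y$. Considering the draws in step 2 that contain $y$ exactly once gives $\sigma_t(y|x)\ge u\,\pi_t(y|x)A_t(x,y)$. By concavity of the logarithm,
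\[\ln\frac{\pi_{t+1}(y|x)}{\pi_t(y|x)}\ge\ln\frac{1+uA_t(x,y)}2\ge A_t(x,y)\ln u-\ln2.\]
Now let $(x,y)$ be uniform in $S$, and let $a_t=\Pr[\pi_t(y|x)<1/\ell]$, where the probability includes the coins of the algorithm. When $\pi_t(y|x)<1/\ell$, some $y_i$ equals $y$ with probability at most $u/\ell$. Hence $\E[A_t]\ge a_t-u/\ell-\tau\ge a_t-2\tau$. The left sides above sum to at most $\ln(k+1)$, so
\[\frac1R\sum_ta_t\le2\tau+\frac{\ln2}{\ln u}+\frac{\ln(k+1)}{R\ln u}\le4\tau.\]
The expected error of $h$ on $S$ is therefore at most $5\tau$. By Lemma~\ref{lem:dp}(4), its expected population error is at most $5e\tau+\delta<1/64$. Markov's inequality gives $(1/8,1/8)$-accuracy.
\end{proof}

A random output code, as in~\cite{DB}, turns menus back into a binary problem.

\begin{corollary}\label{cor:width}
In the setting of Theorem~\ref{thm:menus}, $m_\delta(H)\le O(\Gamma_\delta(T))\cdot m_{\delta/\sqrt T}(H^{\Psi_\ell})$.
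\end{corollary}
\begin{proof}
It suffices to show that $m_{\delta'}(H^{(\ell)})=O(m_{\delta'}(H^{\Psi_\ell}))$ for every $\delta'$. Boost the binary learner to $(1/32,1/8)$-accuracy by Theorem~\ref{thm:pairs}(a). Replace each example $((x,Y),y)$ by $((x,\phi),\phi(y))$, where $\phi$ is a uniformly random map $Y\to\{0,1\}$, extended by $*$. Let $g$ be the learned hypothesis. On input $(x,Y)$, predict the $y'\in Y$ that minimizes $\Pr_\phi[g(x,\phi)\ne\phi(y')]$. Distinct labels disagree on half of the maps. So whenever this prediction is wrong, $g$ errs on at least a quarter of the maps. The error therefore grows by a factor of at most $4$.
\end{proof}

\subsection{Matching Lower Bounds}

The factor $\Gamma_\delta(T)$ is necessary, even if the smaller problem is learnable with pure privacy. The parameter $b$ below shows that the loss is multiplicative.

\begin{theorem}\label{thm:lower}
Let $2\le\ell\le k+1$ and $T=\log(k+1)/\log\ell$. Let $b\ge\log\ell+16$ be an integer, and let $\delta\le1/(b^2T)$. There is a finite class $H$ with label set $[k]$ such that $m_0(H^{(\ell)})=O(b)$ and $m_0(H^\Psi)=O(b)$ for every $\Psi$ of width at most $\ell$, but
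\[m_\delta(H)=\Omega(b\,\Gamma_\delta(T)).\]
\end{theorem}

\begin{theorem}\label{thm:total}
Let $k\ge1$ and $\delta\le1/\ln(k+1)$. There is a finite total class $H$ with label set $[k]$ such that $m_0(H^\Psi)=O(\log\ell)$ for every $\ell$ and every $\Psi$ of width at most $\ell$, but $m_\delta(H)=\Omega(\Gamma_\delta(\log(k+1)))$.
\end{theorem}

Thus narrow families can make the problem too easy. We will see that wide families can make it too hard, and this gives a lower bound for every family. The second hypothesis below uses $m_0$, so it also covers reductions that call the binary learner with a smaller $\delta$.

\begin{theorem}\label{thm:distortion}
Let $0<\delta\le(18\log(k+1))^{-2}$, and let $\Psi$ be any family of collapsing maps on $[k]$. Suppose that
\[m_\delta(H^\Psi)\le C_1\,m_\delta(H)\qquad\text{and}\qquad m_\delta(H)\le C_2\,m_0(H^\Psi)\]
for every finite class $H$ with label set $[k]$. Then
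\[C_1C_2=\Omega\left(\min\left\{\sqrt{\log(k+1)},\ \frac{\log(k+1)}{\log(1/\delta)}\right\}\right).\]
If the inequalities are assumed only for finite total classes, then $C_1C_2=\Omega(\Gamma_\delta(\log(k+1))/\log(1/\delta))$.
\end{theorem}

For comparison, Theorem~\ref{thm:menus} shows that $\Psi^N$ achieves $C_1=1$ and $C_2=O(\Gamma_\delta(\log(k+1)))$.

\begin{theorem}\label{thm:infinite}
For every family $\Psi$ of maps $\mathbb N\to\{0,1,*\}$, there is a total class $H$ with label set $\mathbb N$ for which one of the following holds as $\delta\to0$.
\begin{enumerate}
\item $m_\delta(H)=O(\log(1/\delta))$, and $H^\Psi$ is not PAC learnable even without privacy.
\item $m_0(H^\Psi)$ is finite, and $m_\delta(H)=\Omega(\delta^{-1/2})$.
\end{enumerate}
\end{theorem}

Private learnability requires $\delta$ to be negligible in the sample size. So in either case, exactly one of $H$ and $H^\Psi$ is privately learnable. We prove Theorems~\ref{thm:lower} and~\ref{thm:total} in Section~\ref{sec:proof}, and Theorems~\ref{thm:distortion} and~\ref{thm:infinite} in Section~\ref{sec:reverse}.

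\section{Locked Codes}

\subsection{Definition}

Let $\Y$ and $\Sigma$ be finite sets. By a \emph{code} we mean a map $E:\Y\to\Sigma^M$ such that any two codewords agree in at most $3M/4$ positions.

\begin{definition}[Locked code]
Let $D$ be a positive integer. An instance is an array of bits $x(i,\sigma,c)$, indexed by a position $i\in\{1,\dots,M\}$, a symbol $\sigma\in\Sigma$ and a key $c\in\{1,\dots,D\}$. Key $c$ \emph{opens} position $i$ to $\sigma$ if $\sigma$ is the only symbol with $x(i,\sigma,c)=1$.

The class $\mathrm{Lock}(E,D)$ has a function $f_w$ for each $w\in\{1,\dots,D\}^M$. We set $f_w(x)=y$ if $w_i$ opens position $i$ to $E(y)_i$ for at least $0.98M$ positions $i$. There is at most one such $y$. If there is none, then $f_w(x)=*$.
\end{definition}

We also need total versions. For each $M$, fix a code $E_M:\Y_M\to\{0,1\}^M$ with $|\Y_M|\ge e^{M/8}$. A greedy choice gives one, since a Hamming ball of radius $M/4$ has measure at most $e^{-M/8}$. Let $H_M$ be $\mathrm{Lock}(E_M,2^{99})$ with every $*$ in $f_w$ replaced by a new label, the \emph{tag} of $w$. This way of completing a class is also used in~\cite{Pab,MSY}. The class $H_M$ has at most $2^{100M}$ labels.

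Let $H_\infty$ be the union of the classes $H_M$, placed on disjoint domains with disjoint label sets. Each function outputs its own tag outside its own domain.

\subsection{Properties of Locked Codes}

We show that choosing from a short menu takes only a few keys. The first lemma is a form of the probabilistic representation argument of Beimel, Nissim and Stemmer~\cite{BNS19}.

\begin{lemma}\label{lem:rep}
Let $G$ be a class, and let $\G$ be a random set of at most $e^R$ hypotheses. If $\E[\min_{g\in\G}\err_P(g)]\le1/5$ for every realizable $P$, then $m_0(G)=O(R+1)$.
\end{lemma}
\begin{proof}
Draw $\G$ and run the $(1,0)$-DP agnostic learner for finite classes~\cite{KLNRS}. With $O(R+1)$ examples, its error is within $1/40$ of the best in $\G$ except with probability $1/40$. Its expected error is then at most $1/4$, and Theorem~\ref{thm:pairs}(a) applies.
\end{proof}

\begin{definition}
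An \emph{$\ell$-sketch of size $R$} for $H$ is a random set $\G$ of at most $e^R$ menu hypotheses, together with a random member $g_f\in\G$ for each $f\in H$, such that $\Pr[g_f(x,Y)\ne f(x)]\le1/5$ for every $f$, every $x$ and every $\ell$-menu $Y$ containing $f(x)$.
\end{definition}

\begin{lemma}\label{lem:sketch}
If $H$ has an $\ell$-sketch of size $R$, then $m_0(H^{(\ell)})=O(R+1)$, and $m_0(H^\Psi)=O(R+1)$ for every $\Psi$ of width at most $\ell$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:rep}. For the second, turn each $g\in\G$ into a binary hypothesis. If $\phi$ takes both values $0$ and $1$, predict $\phi(g(x,\phi^{-1}(\{0,1\})))$. Otherwise at most one bit is possible, and we predict it. Now apply Lemma~\ref{lem:rep} again.
\end{proof}

\begin{lemma}\label{lem:easy}\
\begin{enumerate}
\item If any two codewords of $E$ agree in at most $M/(100\ell)$ positions, then $\mathrm{Lock}(E,D)$ has an $\ell$-sketch of size $\ln D$.
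\item For every $\ell\ge2$, the classes $H_M$ and $H_\infty$ have $\ell$-sketches of size $O(\log\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Choose a uniform position $i$. For each key $c$, include the hypothesis that opens position $i$ with $c$ and returns a menu label whose codeword has the resulting symbol there, if it can. Take $c=w_i$ for $f_w$. The position fails to open correctly with probability at most $0.02$. Another menu label shares the correct symbol with probability at most $0.01$.

(2) Let $s=\lceil50\ln(100\ell)\rceil$. For each $M$, choose $s$ independent uniform positions. Also choose a uniformly random hash function from tags to $\{1,\dots,100\ell\}$. A hypothesis is specified by a hash value and $s$ keys, so there are $100\ell\cdot2^{99s}$ hypotheses.

On input $(x,Y)$, with $x$ in the domain of $H_M$, the hypothesis first looks for a tag in $Y$ that has the specified hash value and whose function outputs that tag on $x$. If it finds one, it returns it. Otherwise, it opens the $s$ positions chosen for $M$ with the specified keys, and returns the label in $Y\cap\Y_M$ that matches the most of them, if there is one.

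For $f_w$, specify the hash value of its tag and its keys at the chosen positions. Except with probability $0.01$, no other tag in $Y$ has that hash value. Then the first step returns the tag of $w$ if this is the correct label, and returns nothing otherwise. In the latter case, the correct label matches at least a $0.98$ fraction of all positions, while every other label matches at most a $0.77$ fraction. By Hoeffding's inequality, the correct label is returned except with probability $\ell e^{-0.02s}\le0.01$.
\end{proof}

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:total}}\label{sec:proof}

Both theorems follow from one lower bound.

\begin{theorem}\label{thm:core}
Let $b\ge t\ge9$ be integers, and let $E:\Y\to\Sigma^M$ be a code with $|\Sigma|\le2^{t-8}$. Put $T=\ln|\Y|/t$. If $T\ge10^5$, $M\ge5000\ln(bT)$ and $\delta\le1/(b^2T)$, then
\[m_\delta(\mathrm{Lock}(E,2^{11b}))=\Omega(b\,\Gamma_\delta(T)).\]
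\end{theorem}

Set
\[D=2^{11b},\qquad p=2^{-t},\qquad r=\min\left\{\frac T{10^5},\frac{\ln(1/\delta)}4\right\},\qquad N=\left\lfloor b\sqrt{\frac T{10^5r}}\right\rfloor.\]
Then $r\ge1$, $b\le N\le b\sqrt T/300$ and $Nr=\Omega(b\,\Gamma_\delta(T))$. Suppose for a contradiction that there is a $(1,\delta)$-DP, $(1/8,1/8)$-accurate learner $\mathcal A$ with $n\le Nr$ examples.

\subsection{A Random Learning Problem}

A \emph{column} is a pair $(i,c)$ of a position and a key. We number the columns $\nu=1,\dots,MD$. Let $U$ be the distribution on $\{0,1\}^{MD}$ with independent Bernoulli$(p)$ coordinates.

A \emph{background} $\omega=(y,x')$ consists of a uniform label $y\in\Y$ and an independent instance $x'$ with independent Bernoulli$(p)$ bits. Given $v\in\{0,1\}^{MD}$, let $z(v,\omega)$ be the example $(x,y)$, where $x$ is obtained from $x'$ by writing $v_{(i,c)}$ into cell $(i,E(y)_i,c)$ for every column $(i,c)$. For a hypothesis $h$, define
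\[A(h,\omega)=\{v:h\text{ is correct on }z(v,\omega)\}.\]
If $v\sim U$, then $x$ is independent of $y$. So for every fixed $h$,
\begin{equation}\label{eq:null}
\E_\omega[U(A(h,\omega))]\le1/|\Y|.
\end{equation}

Now draw $\theta_\nu\sim\mathrm{Beta}(bp,b(1-p))$ independently for each column. Given $\theta$, draw $v^1,\dots,v^N$ with independent coordinates $v^j_\nu\sim\mathrm{Bernoulli}(\theta_\nu)$. Draw independent backgrounds $\omega^1,\dots,\omega^N$. We call $(v^j,\omega^j)$ \emph{row $j$}, and write $z^j=z(v^j,\omega^j)$.

Independently of the rows, draw a sequence $J$ of $n$ uniform indices from $\{1,\dots,N\}$. Let $G_j$ be the number of times $j$ occurs. Let $h$ be the output of $\mathcal A$ on the corresponding sequence of examples. Let $h^{-j}$ be its output when every occurrence of index $j$ is given a fixed example in place of $z^j$.

\begin{lemma}\label{lem:correct}
With probability at least $0.74$, we have $v^1\in A(h,\omega^1)$.
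\end{lemma}
\begin{proof}
Let $\zeta=1/400$. Since $b(1-p)\ge1$, the normalizing integral of the Beta density is at most $1/(bp)$. Hence
\[\Pr[\theta_\nu\ge1-\zeta]\ge bp\cdot(1-\zeta)^b\cdot\frac{\zeta^b}b\ge804^{-b}.\]
For each position $i$, let $w_i$ be the key $c$ that maximizes $\theta_{(i,c)}$. This maximum is below $1-\zeta$ with probability at most $\exp(-(2048/804)^b)\le\zeta$.

Fix a row and its label. The key $w_i$ opens position $i$ to the correct symbol with probability at least $1-2\zeta-|\Sigma|p\ge0.99$, independently across positions. By Hoeffding's inequality and a union bound, $f_w$ labels all of $z^1,\dots,z^N$ correctly except with probability $Ne^{-M/5000}\le0.01$.

Whenever the uniform distribution on these examples is realizable, $h$ has expected error at most $1/4$ on it. By symmetry of the rows, $h$ is correct on $z^1$ with probability at least $0.99\cdot3/4$.
\end{proof}

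\subsection{Upper Bounds from Privacy}

A \emph{score for row $j$} is a function $W$ of a hypothesis and the rows, with values in $[-\infty,\infty)$, such that $\E[e^{W(h^{-j})}\mid J]\le1$. We omit the rows from the notation.

\begin{lemma}\label{lem:scores}\
\begin{enumerate}
\item If $W$ is a score for row $1$, then $W(h)\le G_1+6$ with probability at least $0.99$.
\item If $W_j$ is a score for row $j$ for each $j$, then $\frac1N\sum_jW_j(h)\le r+200$ with probability at least $0.98$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ be a score for row $j$. Fix the rows and $J$, apply Lemma~\ref{lem:dp}(1), and then average over the rows. By Markov's inequality,
\[\Pr[W(h)>G_j+s\mid J]\le e^{G_j}\big(\Pr[W(h^{-j})>G_j+s\mid J]+\delta\big)\le e^{-s}+\delta e^{G_j}.\]
We have $\E[e^{G_j}]=(1+(e-1)/N)^n\le e^{2r}$ and $\delta e^{2r}\le\sqrt\delta\le1/(200N)$. Therefore
\[\Pr[W(h)>G_j+s]\le e^{-s}+\frac1{200N}.\]
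Taking $s=6$ proves item 1.

For item 2, let $X_j=\max\{0,W_j(h)-G_j\}$ and $s_0=\ln(200N)$. Then $\Pr[X_j>s]\le2e^{-s}$ for $0\le s\le s_0$. So all $X_j$ are at most $s_0$ with probability at least $0.99$, and $\E[\min\{X_j,s_0\}]\le2$. By Markov's inequality, $\sum_j\min\{X_j,s_0\}\le200N$ with probability at least $0.99$. Finally, $\sum_jG_j=n\le Nr$.
\end{proof}

Call a sequence $a=(a_\nu)$ \emph{predictable} if each $a_\nu$ is a function of a hypothesis, of $\omega^1$, and of the earlier bits $v^1_1,\dots,v^1_{\nu-1}$ of the first row. Think of $a_\nu$ as a bet on the next bit. Define the \emph{gain}
\[\mathrm{gain}(a)=\sum_\nu a_\nu(v^1_\nu-p)-7p\sum_\nu a_\nu^2.\]
The next lemma says that a private hypothesis cannot help us gain much. Its bound does not depend on the number of columns.

\begin{lemma}\label{lem:gain}
Let $a$ be predictable with $|a_\nu|\le1/8$, and let $\kappa=(N-1+b)/b$. When $a$ is evaluated at $h$, with probability at least $0.97$,
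\[\mathrm{gain}(a)\le G_1+6+\kappa^2(r+200).\]
\end{lemma}
\begin{proof}
Let $N'=N-1+b$ and $d_\nu=\frac1N\sum_j(v^j_\nu-p)$. Condition on $J$, all backgrounds, all vectors $v^{j'}$ with $j'\ne j$, and $h^{-j}$. By conjugacy of the Beta prior, the bits of $v^j$ are then independent, with means
\[\theta^j_\nu=\frac{bp+\sum_{j'\ne j}v^{j'}_\nu}{N'}=p+\frac{Nd_\nu-(v^j_\nu-p)}{N'}.\]
For a predictable $\lambda$ with $|\lambda_\nu|\le1$, define
\[W_j^\lambda=\sum_\nu\left(\lambda_\nu v^j_\nu-(\lambda_\nu+\lambda_\nu^2)\theta^j_\nu\right).\]
A Bernoulli$(\theta)$ bit $v$ satisfies $\E[e^{\lambda v}]\le e^{\theta(e^\lambda-1)}\le e^{\theta(\lambda+\lambda^2)}$ for $|\lambda|\le1$. Exposing the bits of $v^j$ in order, under the conditioning above, shows that $W^\lambda_j$ is a score for row $j$.

Substituting the formula for $\theta^j_\nu$ gives two identities, valid for any sequences $\lambda$ and $\rho$:
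\begin{align}
W_1^\lambda&=\sum_\nu\left[\Big(\lambda_\nu+\frac{\lambda_\nu+\lambda_\nu^2}{N'}\Big)(v^1_\nu-p)-\frac N{N'}(\lambda_\nu+\lambda_\nu^2)d_\nu-p\lambda_\nu^2\right],\label{eq:one}\\
\frac{\kappa^2}N\sum_jW_j^{\rho/\kappa}&=\sum_\nu\left[\Big(\rho_\nu-\big(1-\tfrac1\kappa\big)\rho_\nu^2\Big)d_\nu-p\rho_\nu^2\right].\label{eq:all}
\end{align}
The second uses $\frac1N\sum_j\theta^j_\nu=p+(1-1/\kappa)d_\nu$.

We choose $\lambda$ and $\rho$ so that the terms in $d_\nu$ cancel. By the intermediate value theorem, there is a $\lambda_\nu$ between $0$ and $a_\nu$ with $\lambda_\nu+(\lambda_\nu+\lambda_\nu^2)/N'=a_\nu$. Let $\eta_\nu=\frac N{N'}(\lambda_\nu+\lambda_\nu^2)$, so that $|\eta_\nu|\le\frac98|a_\nu|\le\frac14$. For the same reason, there is a $\rho_\nu$ between $0$ and $2\eta_\nu$ with $\rho_\nu-(1-1/\kappa)\rho_\nu^2=\eta_\nu$. Both are functions of $a_\nu$, so $\lambda$ and $\rho/\kappa$ are predictable, and they are bounded by $1$ in absolute value. Also $\lambda_\nu^2+\rho_\nu^2\le7a_\nu^2$. Adding \eqref{eq:one} and \eqref{eq:all} yields
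\[\mathrm{gain}(a)\le W_1^\lambda+\frac{\kappa^2}N\sum_jW_j^{\rho/\kappa}.\]
Now apply both items of Lemma~\ref{lem:scores}.
\end{proof}

\subsection{A Lower Bound from Accuracy}

Conversely, knowing a small set that contains the first row lets us bet well.

\begin{lemma}\label{lem:bets}
For every $A\subseteq\{0,1\}^{MD}$, there are functions $a_\nu=a_\nu(v_1,\dots,v_{\nu-1})\in[-1/8,1/8]$ such that, for all $v\in A$,
\[\sum_\nu a_\nu(v_\nu-p)-7p\sum_\nu a_\nu^2\ge\frac1{16t}\ln\frac1{U(A)}.\]
\end{lemma}
\begin{proof}
Let $q_\nu$ be the probability under $U$ that bit $\nu$ is $1$, conditioned on $A$ and on the prefix $v_1,\dots,v_{\nu-1}$. Take $q_\nu=p$ if the prefix has no extension in $A$. Let $L_\nu$ be the likelihood ratio of Bernoulli$(q_\nu)$ to Bernoulli$(p)$ at $v_\nu$. For $v\in A$, the chain rule gives $\prod_\nu L_\nu=1/U(A)$.

Replace $q_\nu$ by $q'_\nu=(p+q_\nu)/2\in[p/2,(1+p)/2]$. The likelihood ratio becomes $L'_\nu=(1+L_\nu)/2\ge\sqrt{L_\nu}$. Let
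\[\gamma_\nu=\ln\frac{q'_\nu(1-p)}{(1-q'_\nu)p}\in[-1,t]\qquad\text{and}\qquad\psi(\gamma)=\ln(1-p+pe^\gamma)-p\gamma.\]
Then $\ln L'_\nu=\gamma_\nu(v_\nu-p)-\psi(\gamma_\nu)$. We have $\psi(0)=\psi'(0)=0$. Between $0$ and $\gamma_\nu$, the second derivative of $\psi$ equals $q(1-q)$ for some $q$ between $p$ and $q'_\nu$, and so it is at least $p(1-p)/4\ge p/5$. Thus $\psi(\gamma_\nu)\ge p\gamma_\nu^2/10$, and
\[\sum_\nu\gamma_\nu(v_\nu-p)-\frac p{10}\sum_\nu\gamma_\nu^2\ge\sum_\nu\ln L'_\nu\ge\frac12\ln\frac1{U(A)}.\]
Take $a_\nu=\gamma_\nu/(8t)$, and use $7/(8t)\le1/10$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
For each hypothesis $h'$, apply Lemma~\ref{lem:bets} to $A(h',\omega^1)$ and evaluate the resulting functions on $v^1$. This defines a predictable sequence $a$. Given $J$, the hypothesis $h^{-1}$ is independent of $\omega^1$. So by \eqref{eq:null}, the function $h'\mapsto\ln\big(|\Y|\cdot U(A(h',\omega^1))\big)$ is a score for row $1$.

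Write $A=A(h,\omega^1)$, and consider the following four events:
\begin{align*}
&v^1\in A,&&G_1\le100r,\\
&\ln(|\Y|\cdot U(A))\le G_1+6,&&\mathrm{gain}(a)\le G_1+6+\kappa^2(r+200).
\end{align*}
By Lemma~\ref{lem:correct}, Markov's inequality, and Lemmas~\ref{lem:scores} and~\ref{lem:gain}, they all hold with probability at least $0.74-0.01-0.01-0.03>0$. Fix an outcome where they do.

Since $G_1+6\le106r\le\frac12\ln|\Y|$, we have $\ln(1/U(A))\ge\frac12\ln|\Y|=tT/2$. Lemma~\ref{lem:bets} gives $\mathrm{gain}(a)\ge T/32$. On the other hand, $1\le\kappa\le2N/b$ and $r\ge1$, so
\[\mathrm{gain}(a)\le307\kappa^2r\le307\cdot\frac{4T}{10^5}<\frac T{32}.\]
This contradiction shows that $n>Nr$.
\end{proof}

We also use the elementary fact that a binary class that shatters $d$ points needs more than $d/4$ examples, even without privacy. Indeed, with at most $d/4$ uniform examples and a uniformly random labeling, the expected error is at least $3/8$.

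\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=\lceil\log\ell\rceil+15\le b$ and $T'=\ln(k+1)/t$. Then $T'\le T$ and $T'=\Theta(T)$. If $T'<10^5$, take the class of all binary functions on $b$ points. It needs $\Omega(b)$ examples, and it is its own sketch of size $O(b)$.

Otherwise, let $\Y=[k]$ and $|\Sigma|=2^{t-8}\ge128\ell$. Let $E$ have one position for each function $\chi:\Y\to\Sigma$, with $E(y)_\chi=\chi(y)$. Repeat all positions equally often so that $M\ge5000\ln(bT')$. Any two codewords agree in exactly $M/|\Sigma|$ positions. Take $H=\mathrm{Lock}(E,2^{11b})$. Lemmas~\ref{lem:sketch} and~\ref{lem:easy}(1) give the upper bounds, and Theorem~\ref{thm:core} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
If $k$ is bounded by an absolute constant, two constant functions suffice. Otherwise, take $H_M$ with $M=\lfloor\log(k+1)/100\rfloor$, leaving the remaining labels unused. Lemmas~\ref{lem:sketch} and~\ref{lem:easy}(2) give the upper bound. A learner for $H_M$ also learns $\mathrm{Lock}(E_M,2^{99})$. Apply Theorem~\ref{thm:core} with $b=t=9$. Here $M/72\le T\le M/9$, so its hypotheses hold whenever $M$ is large and $\delta\le1/(9M)$. This gives
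\begin{equation}\label{eq:HM}
m_\delta(H_M)=\Omega(\Gamma_\delta(M)).
\end{equation}
Since $9M\le\ln(k+1)$, the theorem follows.
\end{proof}

\section{Reverse Direction}\label{sec:reverse}

We now show that one wide map can make the binary problem much harder than the multiclass problem. We use the class with which Daniely et al.~\cite{DSBS} separated the Natarajan and graph dimensions.

\begin{lemma}\label{lem:wide}
Suppose some $\phi\in\Psi$ sends at least $2^d-1$ labels to one bit and at least one label to the other. Then there is a finite total class $F$ such that $F^\Psi$ shatters $d$ points and $m_\delta(F)=O(\log(1/\delta))$ for all $\delta>0$.
\end{lemma}
\begin{proof}
Assign distinct labels $y_S$ from the first side to the nonempty sets $S\subseteq\{1,\dots,d\}$. Fix a \emph{default} label from the other side. For $S\subseteq\{1,\dots,d\}$, let $f_S(x)$ be $y_S$ if $x\in S$, and the default label otherwise. The points $(x,\phi)$ for $x=1,\dots,d$ are shattered by $F^\Psi$.

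Any example with a non-default label identifies the target. We use the stable histogram algorithm (see, e.g.,~\cite{BNS16}). It is $(1,\delta)$-DP, takes a list of items and blanks, and returns an item from the list or $\bot$. If all the items are equal and there are at least $C\log(1/\delta)$ of them, for an absolute constant $C$, it returns that item with probability at least $0.99$.

Apply it to the functions identified by the examples. Output the function it returns, or the default function if it returns $\bot$. If non-default labels have probability at most $1/8$, either outcome is accurate. Otherwise, by a Chernoff bound, $O(\log(1/\delta))$ examples suffice for the target to be returned with probability at least $7/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distortion}]
Let $\ell$ be the width of $\Psi$. Put $L=\log(1/\delta)$, $K=\log(k+1)$ and $u=\max\{\log\ell,L\}$. A class with one function shows that $C_1\ge1$. If $\ell>2$, some map takes both values and sends at least $\ell/2$ labels to one of them. Lemma~\ref{lem:wide} then gives $C_1=\Omega(\log\ell/L)$. In all cases, $C_1=\Omega(u/L)$.

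Apply Theorem~\ref{thm:lower} with $b=\lceil\log\ell\rceil+16\le18\log\ell$. This is allowed because $b^2T\le(18K)^2$. It gives $C_2=\Omega(\Gamma_\delta(K/\log\ell))$. Since $\log\ell\le u$ and $L\le u$,
\[C_1C_2=\Omega\left(\frac uL\min\left\{\frac Ku,\sqrt{\frac{KL}u}\right\}\right)=\Omega\left(\min\left\{\frac KL,\sqrt K\right\}\right).\]
The bound on $C_1$ used only total classes. For those, Theorem~\ref{thm:total} gives $C_2=\Omega(\Gamma_\delta(K)/u)$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Suppose $\Psi$ has finite width. Take $H=H_\infty$. Lemmas~\ref{lem:sketch} and~\ref{lem:easy}(2) show that $m_0(H^\Psi)$ is finite. A learner for $H_\infty$ learns every $H_M$. So \eqref{eq:HM} with $M=\lfloor1/(9\delta)\rfloor$ gives $m_\delta(H)=\Omega(\delta^{-1/2})$.

Otherwise, Lemma~\ref{lem:wide} applies for every $d$. Place the resulting classes on disjoint domains. Extend each function to the other domains using their default labels, and let $H$ be the union. An example whose label is not the default of its domain still identifies the target, so the same learner works. However, $H^\Psi$ shatters arbitrarily large sets.
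\end{proof}

\section{Pure Differential Privacy}\label{sec:pure}

The learner in Lemma~\ref{lem:wide} needs $\delta>0$. Under pure privacy, collapsing labels cannot make learning much harder, and so a lossless family exists.

\begin{theorem}\label{thm:pure}
For every $k$ and every class $H$ with label set $[k]$, we have $m_0(H^{\Psi^B})=\Theta(m_0(H))$.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:width} with $\ell=k+1$ gives $m_0(H)=O(m_0(H^{\Psi^B}))$.

For the converse, we follow~\cite{BNS19}. Let $\mathcal A$ be a pure private learner for $H$ with $m=m_0(H)$ examples. Run it $\lceil4e^m\rceil$ times on a fixed dataset. For each output $h$, put the hypothesis $(x,\phi)\mapsto\phi(h(x))$ into $\G$, with $*$ replaced by $0$.

Consider a distribution realized in $H^{\Psi^B}$ by some $f\in H$, and let $P$ be the induced distribution of $(x,f(x))$. By Lemma~\ref{lem:dp}(1), each run satisfies $\err_P(h)\le1/8$ with probability at least $\frac78e^{-m}$. The corresponding binary hypothesis then has error at most $1/8$ too. So the best member of $\G$ has expected error at most $1/8+e^{-7/2}<1/5$. Lemma~\ref{lem:rep} completes the proof.
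\end{proof}

\end{document}
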